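# Rounding to exactly k centers: the integrality gap for k-means and the cost of continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how to open no more than $k$ facilities while competing with the natural LP relaxation. Our main result is a deterministic polynomial-time algorithm for metric $k$-means, with a given finite set of candidate facilities, whose cost is at most 7.2 times the LP optimum. The previous bound on the integrality gap was 9, obtained from a "continuous" version of the Jain-Vazirani algorithm. For Euclidean instances our method bounds the gap by $3+2\sqrt2$. We also answer a question of Archer, Rajagopalan & Shmoys: unless $P=NP$, no polynomial-time pruning rule that sees only the conflict graph makes the Jain-Vazirani algorithm continuous. We do not determine the exact gap for $k$-means, and we give no new bound for $k$-median.

## 1 Introduction

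In the $k$-median and $k$-means problems we are given a finite set $\mathcal C$ of *clients*, a finite set $\mathcal F$ of *facilities*, and a semi-metric $d$ on $\mathcal F\cup\mathcal C$. We must open a set $T\subseteq\mathcal F$ of at most $k$ facilities. The $k$-median objective is $\sum_j d(j,T)$, and the $k$-means objective is $\sum_j d(j,T)^2$. An instance is *Euclidean* if its clients and facilities are points of a Euclidean space, of any dimension.

Both problems are NP-hard, and most approximation algorithms for them start from the same linear programming (LP) relaxation. Its *integrality gap* is the worst ratio between the cost of the best $k$ facilities and the LP optimum. Bounding this gap has proved harder than designing algorithms, since an algorithm may go outside the LP to enforce the budget.

We show that the gap for metric $k$-means is at most $(11+4\sqrt7)/3<7.195$, and that the gap for Euclidean $k$-means is at most $3+2\sqrt2<5.829$. To our knowledge, the best previous bounds were 9 and no better than 5.912, respectively. Our proofs give polynomial-time algorithms.

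Jain & Vazirani (JV) [11] replaced the budget by a uniform facility cost $z$ and gave a primal-dual algorithm for the resulting problem. Archer, Rajagopalan & Shmoys [3] made this algorithm *continuous*: as $z$ varies, the number of open facilities changes by at most one at a time. Some $z$ then opens exactly $k$ facilities, so the gap for $k$-median is at most 3. Their algorithm prunes a conflict graph to a maximum independent set, and they asked for a polynomial-time rule to replace this step. Our second result is that any continuous rule depending only on that graph must find maximum independent sets on an NP-hard class of graphs.

Ahmadian, Norouzi-Fard, Svensson & Ward [1] carried the continuity approach over to $k$-means. They obtained the bound of 9, a bound of 6.357 for Euclidean instances, and polynomial-time algorithms within $\epsilon$ of both. Cohen-Addad, Esfandiari, Mirrokni & Narayanan [9] improved the Euclidean ratio to $5.912+\epsilon$.

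Recent algorithms achieve better approximation ratios than these, and than ours. Byrka et al. obtain $5+\epsilon$ for metric $k$-means [5] and $11/3+\epsilon$ for Euclidean $k$-means [6]; see also [2, 7], and [13] for $k$-median. These algorithms first open more than $k$ facilities. They remove the surplus by arguments, such as that of Li & Svensson [12], that compare against the integer optimum. They therefore do not bound the gap with $k$ facilities.

Our algorithm repeatedly picks a client and converts its remaining fractional support into at most one facility, in the style of Chudak & Shmoys [8]. Progress is measured by a variant of the potential function of Byrka et al. [5], and the budget is enforced by the pairwise rounding step of Srinivasan [14]. Byrka & Aardal [4] observed that choosing cluster centers at random treats each pair of clients symmetrically, and we use the same symmetry. The new ingredient is an inequality for two clients whose supports have been partly used up. An individual pair may do each other net harm, but summed over all pairs, the harm is at most the negative of a sum of squares.

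## 2 Opening at most k facilities for k-means

The natural relaxation is the following. We write $LP$ for its optimal value.

$$
\begin{array}{lll}
\min & \sum_{ij\in\mathcal F\times\mathcal C} d(i,j)^2x_{ij} &\\
\text{such that:} & \sum_{i\in\mathcal F}x_{ij}=1 & \forall j\in\mathcal C\\
& \sum_{i\in\mathcal F}y_i\le k &\\
& 0\le x_{ij}\le y_i\le 1 & \forall ij\in\mathcal F\times\mathcal C
\end{array}
$$

We state our two main results now, and prove them later. The running-time claims assume that the squared distances are rational.

**Theorem 1** *Every metric $k$-means instance has a set of at most $k$ facilities of cost at most $\frac{11+4\sqrt7}{3}LP$. A set of at most $k$ facilities of cost at most $7.2\,LP$ can be found in deterministic polynomial time.*

**Theorem 2** *Every Euclidean $k$-means instance has a set of at most $k$ facilities of cost at most $(3+2\sqrt2)LP$. A set of at most $k$ facilities of cost at most $\frac{35}{6}LP$ can be found in deterministic polynomial time.*

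Throughout this section we fix $\alpha>1$ and put $\beta=\alpha/(\alpha-1)$. We assume that

$$
\alpha-1\ge\tfrac{16}{3}\beta\quad\text{(metric case)},\qquad\qquad \alpha-1\ge4\beta\quad\text{(Euclidean case)}.\tag{1}
$$

All four constants in Theorems 1 and 2 satisfy the relevant condition.

Let $(x,y)$ be an optimal LP solution. For each facility $i$, cut the interval $[0,y_i]$ at the values $x_{ij}$, and treat each subinterval as a copy of $i$ whose *mass* is its length. We call these copies *pieces*, and from now on $y_i$ denotes the mass of piece $i$. There are at most $|\mathcal F|(|\mathcal C|+1)$ pieces. Each client $j$ is served by a set $F_j$ of whole pieces, with $y(F_j)=1$.

**A bad example and how to avoid it.** Consider a star with $k+1$ arms of length 1. Each leaf holds a client and a facility of mass $1-\frac1k$, and the hub holds a facility of mass $\frac1k$. Suppose we use up the support of one client to open one facility. The other $k$ clients are left with mass $1-\frac1k$ each. Opening a facility for each of them exceeds the budget, and flipping independent coins may do so too.

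We therefore postpone one coin flip. A client whose remaining support has mass less than one proposes a facility, which is rounded jointly with the one left undecided earlier.

**Algorithm description.** The *state* consists of a set $U$ of unused pieces, a set $T$ of open facilities, and a *pending* facility $\ell$ of mass $m\in[0,1)$. When $m=0$ there is no pending facility. Initially $U$ contains all pieces, $T=\emptyset$, and $m=0$. We maintain the invariant

$$
|T|+m+y(U)\le k.\tag{2}
$$

The state describes two *worlds*. World 0 has probability $1-m$ and open set $T_0=T$. World 1 has probability $m$ and open set $T_1=T\cup\{\ell\}$. If $m=0$ we put $T_1=T$.

Fix $\Lambda>0$ with $\Lambda^2>\alpha\,LP$. For a client $j$ and a world $\omega$, define

$$
S_j=F_j\cap U,\qquad s_j=y(S_j),\qquad D_j=\sum_{i\in S_j}y_i\,d(i,j)^2,\qquad b_{j\omega}=\min\{\Lambda,d(j,T_\omega)\},
$$

$$
\phi_{j\omega}=\min\bigl\{\,b_{j\omega}^2,\ \ \alpha D_j+(1-s_j)\,b_{j\omega}^2\,\bigr\}.
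$$

The *potential* of client $j$ is $(1-m)\phi_{j0}+m\phi_{j1}$, and $\Phi$ is the sum of the potentials of all clients. Initially $\Phi\le\alpha\,LP$.

Say that $j$ is *active in world $\omega$* if $\alpha D_j<s_jb_{j\omega}^2$, that is, if the second term of the minimum is strictly smaller. Since $b_{j1}\le b_{j0}$, a client that is active in world 1 is also active in world 0. We call a client *firm* if it is active in both worlds, and *tentative* if it is active only in world 0. An *active* client is one of either kind; it has $s_j>0$. Let $\pi_j$ be the probability that $j$ is active, so $\pi_j=1$ if $j$ is firm and $\pi_j=1-m$ if $j$ is tentative.

The *offer* of an active client $j$ is the following random change of state. Write $s=s_j$. Choose $p\in S_j$ with probability $y_p/s$, and delete $S_j$ from $U$. Then proceed as follows.

* If $s+m<1$, the new pending facility has mass $s+m$. It is $p$ with probability $s/(s+m)$, and $\ell$ otherwise.
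* If $s+m\ge1$, then with probability $(1-m)/(2-s-m)$ we open $p$ and keep $\ell$ pending. Otherwise we open $\ell$ and make $p$ pending. In either case the pending mass becomes $s+m-1$.

Every outcome preserves (2). The algorithm is now simple to state: *while some client is active, move to the state of least $\Phi$ among all possible outcomes of all offers.* When no client is active, output $T_1$.

**Theorem 3** *Under assumption (1), if some client is active, then some offer does not increase $\Phi$ in expectation.*

**Proof of Theorems 1 and 2:** By Theorem 3, the algorithm never increases $\Phi$. Each iteration deletes a piece, so the algorithm stops. At that point $\phi_{j\omega}=b_{j\omega}^2$ for all $j$ and $\omega$. Hence

$$
\sum_j b_{j1}^2\le\Phi\le\alpha\,LP<\Lambda^2 .
$$

It follows that $b_{j1}=d(j,T_1)$ for every $j$, so $T_1$ costs at most $\alpha\,LP$. If $m=0$, then $|T_1|\le k$ by (2). If $m>0$, then (2) gives $|T|<k$, so again $|T_1|\le k$.

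There are polynomially many iterations, each with polynomially many outcomes to compare. Every value of $m$ is a sum of piece masses minus an integer. Thus for rational $\alpha$ and $\Lambda^2$ the algorithm runs in polynomial time. ∎

**The effect of one offer.** Suppose that client $j'$, with remaining mass $s'$, makes its offer. Afterwards, draw a world of the new state. Let $X$ indicate that the proposed facility $p$ is open in that world, and let $X_\ell$ indicate the same for the old pending facility. The expected new value of $\Phi$ is the expected sum of the $\phi$ values in this random world.

The two rules above give $\Pr[X=1]=s'$ and $\Pr[X_\ell=1]=m$. Under the first rule the two events are disjoint, and under the second at least one of them occurs. Their joint law does not depend on $p$. Put $\gamma_\omega=\Pr[X=1\mid X_\ell=\omega]/s'$, with $\gamma_1=1$ if $m=0$. Then

$$
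\gamma_0=\min\Bigl\{\frac1{s'},\frac1{1-m}\Bigr\}\ge1,\qquad (1-m)\gamma_0+m\gamma_1=1.\tag{3}
$$

Condition on $X_\ell=\omega$, and compare a client's new $\phi$ value with $\phi_{j\omega}$. The distance from $j$ to the open set cannot increase. So the value cannot increase if $S_j\cap S_{j'}=\emptyset$, or if $j$ was not active in world $\omega$. We need only consider active clients with overlapping supports.

Fix two such clients $j$ and $j'$, possibly equal. Unprimed symbols refer to $j$ and primed symbols to $j'$; thus $s=s_j$, $b_\omega=b_{j\omega}$, $b'_\omega=b_{j'\omega}$, and so on. Let

$$
O=S_j\cap S_{j'},\qquad \sigma=y(O)>0,\qquad a=s-\sigma,\qquad a'=s'-\sigma,\qquad L=d(j,j').
$$

Let $r^2$ be the mass-weighted average of $d(i,j)^2$ over $O$. Let $q^2$ be its average over $S_j\setminus O$, with $q=0$ if that set is empty. Define $r'$ and $q'$ in the same way for $j'$, and put

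$$
P=L+q',\qquad Q=L+\sqrt{D_{j'}/s'}.
$$

By the triangle inequality and Minkowski's inequality, the average of $d(p,j)^2$ is at most $P^2$ over $S_{j'}\setminus O$, and at most $Q^2$ over $S_{j'}$. We write $\mathbb E_j$ for expectation over the world, conditioned on $j$ being active, and $t_+=\max\{t,0\}$.

**Lemma 1.** *The offer of $j'$ increases the potential of $j$ by at most $\pi_j\sigma H$ in expectation, where*

$$
H=\mathbb E_j\Bigl[a\,b_\omega^2-\frac{(1-a)a'}{\sigma}\,(b_\omega^2-P^2)_+\Bigr]-(\alpha-1)r^2-\alpha a q^2-J.
$$

*Here $J=0$ if $j$ is firm, and $J=(\gamma_0-1)\,s'\,(b_0^2-Q^2)_+$ if $j$ is tentative.*

**Proof:** Condition on $X_\ell=\omega$, where $j$ is active in world $\omega$. The remaining support of $j$ becomes $S_j\setminus O$. If $X=0$, the new $\phi$ value is at most

$$
V_\omega=\alpha aq^2+(1-a)b_\omega^2=\phi_{j\omega}+\sigma(b_\omega^2-\alpha r^2).
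$$

If $X=1$ and $p$ was chosen, write the new value as $V_\omega-g_\omega(p)$. The two terms of the minimum defining $\phi$ give

$$
g_\omega(p)\ge V_\omega-d(p,j)^2,\qquad g_\omega(p)\ge(1-a)\bigl(b_\omega^2-d(p,j)^2\bigr)_+ .\tag{4}
$$

Let $G_\omega=\sum_{p\in S_{j'}}y_p\,g_\omega(p)$. The conditional expected increase is then at most $\sigma(b_\omega^2-\alpha r^2)-\gamma_\omega G_\omega$.

Apply the first bound in (4) on $O$ and the second on $S_{j'}\setminus O$. By convexity of $t\mapsto t_+$,

$$
G_\omega\ge\widehat G_\omega:=\sigma(V_\omega-r^2)+(1-a)a'(b_\omega^2-P^2)_+ .
$$

Substituting for $V_\omega$ shows that

$$
\mathbb E_j\bigl[\sigma(b_\omega^2-\alpha r^2)-\widehat G_\omega\bigr]=\sigma(H+J).
$$

If $j$ is firm, then $\widehat G_0\ge\widehat G_1$ because $b_0\ge b_1$. By (3),

$$
\mathbb E_j[\gamma_\omega\widehat G_\omega]-\mathbb E_j[\widehat G_\omega]=(1-m)(\gamma_0-1)(\widehat G_0-\widehat G_1)\ge0,
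$$

which proves the claim.

If $j$ is tentative, only world 0 counts. Apply the second bound in (4) on all of $S_{j'}$. Since $1-a\ge\sigma$, this gives $G_0\ge\sigma s'(b_0^2-Q^2)_+$. Hence $\gamma_0G_0\ge\widehat G_0+(\gamma_0-1)G_0\ge\widehat G_0+\sigma J$. ∎

**Pairing the offers.** Let $H'$, $J'$, $P'$ and $Q'$ be the corresponding quantities with the roles of $j$ and $j'$ exchanged. Neither $H$ nor $H'$ is bounded in terms of the local distances alone, because the open facilities may be very far away. Their sum is.

**Lemma 2.** *If $s\le s'$, then $H+H'\le\beta(4s'-2s)L^2-(\alpha-1)(r^2+r'^2)$.*

**Proof:** Put $\delta=s'-s=a'-a$ and $\theta=\sigma/s'$. Since $1-s\ge\delta$,

$$
\frac{(1-a)a'}{\sigma}=a'+\frac{(1-s)a'}{\sigma}\ \ge\ a+\delta+\frac{\delta a'}{\sigma}\ =\ a+\frac\delta\theta .
$$

Also $(1-a')a/\sigma\ge a$. Using $t-(t-P^2)_+\le P^2$, the same bound for $P'$, and $J\ge0$, we obtain

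$$
H+H'\le a(P^2-\alpha q'^2)+a(P'^2-\alpha q^2)+(R-\alpha\delta q'^2)-(\alpha-1)(r^2+r'^2),\tag{5}
$$

where

$$
R=\delta\,\mathbb E_{j'}[b_\omega'^{\,2}]-J'-\frac\delta\theta\,\mathbb E_j\bigl[(b_\omega^2-P^2)_+\bigr].
$$

We will use the elementary inequality

$$
(L+t)^2-\kappa t^2\le\frac{\kappa}{\kappa-1}L^2\qquad(\kappa>1).\tag{6}
$$

With $\kappa=\alpha$, it bounds each of the first two terms of (5) by $a\beta L^2$. If $\delta=0$, then $R\le0$ and we are done. So assume $\delta>0$, which implies $\theta<1$. Let

$$
\lambda_0=\frac{\alpha-1}{\alpha+1},\qquad\lambda=\lambda_0(1-\theta),\qquad M=(1+\lambda)P^2+\Bigl(1+\frac1\lambda\Bigr)L^2 .
$$

We have $(b+L)^2\le(1+\lambda)b^2+(1+1/\lambda)L^2$ and $1+\lambda\le2-\theta$. Hence, in each world,

$$
b_\omega'^{\,2}\le(b_\omega+L)^2\le M+(2-\theta)(b_\omega^2-P^2)_+ .\tag{7}
$$

We claim that $R\le\delta M$. There are two cases.

**Case 1:** *The clients are of the same kind, or $j$ is tentative and $j'$ is firm.* Then $\mathbb E_{j'}[b_\omega'^{\,2}]\le\mathbb E_j[(b_\omega+L)^2]$. For clients of the same kind this holds world by world, and otherwise it follows from $b_1'\le b_0'$. The claim now follows from (7), because $\theta(2-\theta)\le1$.

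**Case 2:** *Client $j$ is firm and $j'$ is tentative.* By (3), applied to the offer of $j$,

$$
J'=e\,(b_0'^{\,2}-Q'^2)_+,\qquad\text{where } e=\min\Bigl\{1-s,\ \frac{sm}{1-m}\Bigr\}.
$$

Since $j$ is active in world 1, we have $D_j/s\le b_1^2$, so $Q'\le b_1+L$. Put $c_1=\min\{e,m\delta\}$ and $c_0=\delta-c_1$. Then

$$
\delta\,b_0'^{\,2}-J'\le c_0\,b_0'^{\,2}+c_1Q'^2\le c_0(b_0+L)^2+c_1(b_1+L)^2 .
$$

By (7), the claim will follow once we show that

$$
\theta(2-\theta)\,c_1\le m\delta\qquad\text{and}\qquad\theta(2-\theta)\,c_0\le(1-m)\delta .
$$

The first inequality is clear, and so is the second when $c_1=m\delta$.

Otherwise $e<m\delta\le1-s$, so $e=sm/(1-m)$ and $c_0=s'-s/(1-m)>0$. Let $u=s/s'$ and $v=u/(1-m)$, so that $\theta\le u\le v<1$. Then $c_0=s'(1-v)$ and $(1-m)\delta=s'(1-u)u/v$. Since $\theta(2-\theta)\le u(2-u)$, it suffices to check that

$$
(2-u)\,v(1-v)\le1-u .
$$

For fixed $v$, both sides are affine in $u$. The inequality holds at $u=0$ and at $u=v$, and hence in between. This proves the claim.

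It remains to bound $\delta(M-\alpha q'^2)$. By (6) with $\kappa=(\alpha+1)/2$,

$$
(1+\lambda)P^2-\alpha q'^2\le\frac{2\alpha}{\alpha+1}\Bigl(P^2-\frac{\alpha+1}2q'^2\Bigr)\le2\beta L^2 .
$$

Next, $\delta/(1-\theta)=\delta+\delta\sigma/a'\le\delta+\sigma$, and $1+1/\lambda_0=2\beta$. Therefore $\delta(1+1/\lambda)\le2\beta(\delta+\sigma)$.

Substituting into (5), the total coefficient of $L^2$ is at most $\beta(2a+2\sigma+4\delta)=\beta(4s'-2s)$. ∎

**Proof of Theorem 3:** Let $\Delta_{j'}$ be the expected change in $\Phi$ under the offer of $j'$. We show that $\sum_{j'}\pi_{j'}\Delta_{j'}\le0$, where the sum is over the active clients.

For a piece $i\in U$, let $N(i)$ be the set of active clients $j$ with $i\in S_j$. Put $f(s,s')=4\max\{s,s'\}-2\min\{s,s'\}$. Sum Lemma 1 over all ordered pairs, group each pair with its reverse, and apply Lemma 2. Writing out the averages $r^2$ and $r'^2$ gives

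$$
2\sum_{j'}\pi_{j'}\Delta_{j'}\le\sum_{i\in U}y_i\sum_{j,j'\in N(i)}\pi_j\pi_{j'}\,K_i(j,j'),\tag{8}
$$

where

$$
K_i(j,j')=\beta f(s_j,s_{j'})\,d(j,j')^2-(\alpha-1)\bigl(d(i,j)^2+d(i,j')^2\bigr).
$$

*Metric case.* Let $\xi_j=(3s_j-2)/2\in[-1,\frac12]$. For $0\le s\le s'\le1$ we have $4s'-2s\le4s+4s'-6ss'$, since the difference is $6s(1-s')$. In terms of $\xi$, this says that

$$
f(s_j,s_{j'})\le\tfrac83(1-\xi_j\xi_{j'}).
$$

Abbreviate $\tau=\xi_j\xi_{j'}\in[-\frac12,1]$, $\rho=d(i,j)$ and $\rho'=d(i,j')$. By (1) and the triangle inequality,

$$
\frac{K_i(j,j')}{\alpha-1}\le\frac{1-\tau}2(\rho+\rho')^2-\rho^2-\rho'^2=-2\tau\rho\rho'-\frac{1+\tau}2(\rho-\rho')^2\le-2\tau\rho\rho' .
$$

Thus the inner sum in (8) is at most

$$
-2(\alpha-1)\Bigl(\sum_{j\in N(i)}\pi_j\,\xi_j\,d(i,j)\Bigr)^2\le0 .
$$

*Euclidean case.* Regard clients and pieces as vectors. Since $f\le4$, assumption (1) gives

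$$
K_i(j,j')\le(\alpha-1)\bigl(\|j-j'\|^2-\|j-i\|^2-\|j'-i\|^2\bigr)=-2(\alpha-1)\langle j-i,\,j'-i\rangle .
$$

The inner sum in (8) is therefore at most $-2(\alpha-1)\bigl\|\sum_{j\in N(i)}\pi_j(j-i)\bigr\|^2\le0$.

In both cases all the weights $\pi_{j'}$ are positive, so some $\Delta_{j'}\le0$. ∎

## 3 The cost of continuity in Jain-Vazirani

The algorithm above does not use continuity. We now show that the route proposed in [3] for making continuity efficient is blocked.

Recall phase I of the JV algorithm for $k$-median, with uniform facility cost $z$. At time $t$, each unconnected client $j$ contributes $(t-d(i,j))_+$ to each facility $i$. A facility opens when its contributions total $z$. A client $j$ connects, and freezes its contributions, as soon as some open facility lies within distance $t$ of it. The *conflict graph* $G(z)$ has a vertex for each facility opened in phase I. Two vertices are adjacent if some client contributes a positive amount to both. Phase II keeps a maximal independent set of $G(z)$.

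A value of $z$ is *critical* if two events of phase I coincide. An instance is *degenerate* if, for some $z$, three events coincide, or two events coincide at each of two different times. We use two facts from [3]. First, the degenerate instances have Lebesgue measure zero in the space of client-facility distances. Second, for a non-degenerate instance, $G(z)$ is piecewise constant and changes only at critical values.

A *pruning rule* $S$ assigns a maximal independent set $S(G)$ to each graph $G$. It may use the names of the vertices, but no other information about the instance. The rule is *continuous* if, on every non-degenerate metric instance, $|S(G(z))|$ changes by at most one as $z$ passes through a critical value. Let $\mathcal I(G)$ be the size of a maximum independent set of $G$. Let $G^{(3)}$ be the graph obtained by replacing each vertex with three pairwise non-adjacent twins.

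**Theorem 4** *Every continuous pruning rule satisfies $|S(G^{(3)})|=3\,\mathcal I(G)$ for every nonempty graph $G$. Hence no continuous pruning rule runs in polynomial time unless $P=NP$.*

A footnote in [3] records that continuity under an overly general class of graph perturbations forces maximum independent sets. The point of Theorem 4 is that the perturbations which actually occur in the JV algorithm are already enough for hardness.

**Lemma 3.** *Let $G$ be a graph with $n\ge2$ vertices, and let $v$ be one of them. There is a non-degenerate metric instance in which $G(z)$ changes between $G$ and $G-v$ at some critical value.*

**Proof:** The facilities are the vertices of $G$. There is one client for each edge, one private client for $v$, and $4n$ private clients for every other vertex. Let $\epsilon=1/(10n)$, and choose the client-facility distances from the following ranges:

* $(1,1+\epsilon)$, between an edge client and each of its endpoints;
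* $(2,2+\epsilon)$, between a private client and its own facility;
* $(3-\epsilon,3)$, for every other pair.

All of these distances lie in $(1,3)$, so taking shortest paths extends them to a metric. The ranges form a box of positive measure, so we may choose a non-degenerate instance.

Let $\frac12\le z\le2n$. By time $1+\epsilon$, no facility has collected more than $n\epsilon<z$. Thus every edge client contributes a positive amount to both of its endpoints.

No client reaches a facility in the third range before time $3-\epsilon$. So every facility other than $v$ is paid for by time $2+\epsilon+z/(4n)<3-\epsilon$, through its private clients if not sooner. Consequently all clients, except possibly the private client of $v$, connect before time $3-\epsilon$. That last client connects before time 3. It contributes to no facility other than $v$, because all of those are open before it reaches them.

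It follows that $G(z)=G$ if $v$ opens, and $G(z)=G-v$ otherwise. For $z$ near $\frac12$, the private client of $v$ alone would pay for it before time $3-\epsilon$, so $v$ opens. For $z\ge2n-1$ it does not, because it collects less than $2(n-1)+1$. The graph therefore changes at some critical value in between. ∎

**Proof of Theorem 4:** By Lemma 3, adding a vertex to a nonempty graph changes $|S(\cdot)|$ by at most one.

Let $I$ be a maximum independent set of $G$, and put $h=3|I|$. Start from the subgraph of $G^{(3)}$ induced by the twins of $I$. It has no edges, so the rule selects all $h$ vertices. Now add the remaining triples, one vertex at a time, finishing each triple before starting the next. We claim that the rule selects at least $h$ vertices whenever a triple has been completed.

A maximal independent set contains either all or none of the twins that are present from any one triple. So when $t$ vertices of the current triple are present, its size is congruent to $0$ or $t$ modulo 3. Suppose the selected size is at least $h$ before the triple is started.

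* After one addition it is at least $h-1$. It is not congruent to 2, so it is at least $h$.
* After the second addition it is at least $h-1$.
* After the third it is at least $h-2$. It is divisible by 3, so it is at least $h$.

This proves the claim. Since $\mathcal I(G^{(3)})=h$, we get $|S(G^{(3)})|=h$. A polynomial-time rule would therefore compute $\mathcal I(G)$, which is NP-hard. ∎

## 4 Final thoughts

Our results fall short of determining the integrality gap. For metric $k$-means, the coverage instances of Jain, Mahdian & Saberi [10] give a lower bound of $1+8/e\approx3.94$, and our upper bound is below 7.195. For $k$-median, the star of Section 2 gives a lower bound tending to 2. Whether that is the truth remains open.

The analysis shows where we lose. If all clients kept their full mass, we would have $f=2$, and the condition $\alpha-1\ge4\beta$ would suffice in every metric. The rest of the loss comes from a client with little remaining mass. Its proposed facility usually stays closed, and its neighbors must then fall back on facilities opened earlier. A better way to complete such depleted supports seems to be the natural next step for both objectives.

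Theorem 4 concerns only rules that see nothing but the conflict graph. It does not exclude rules that use the distances or the earlier history of the computation, as the algorithm of [1] does, nor changes to phase I itself.
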